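# Pruned Gaussian Sum Filters: Tempered Limits and the Retained-Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian sum filter is usually kept computable by retaining its $K$ heaviest components. We determine what it then computes, when $K$ grows exponentially with the sample size $T$ but too slowly to hold the posterior. The models are stable linear systems with Gaussian mixture noises or Markov switching, nonsingular covariances, and two distinguishable mixture labels. Suppose $(\log K)/T$ tends to the entropy rate of the label posterior raised to a power $\beta>1$. Then the $K$ most probable label histories produce the filter in which every weight is raised to the power $\beta$. The usual recursive algorithm does the same, up to an explicit factor built from its recent cut-offs. We also find the limit of the log of the total retained weight and study the estimator that maximizes it. Under standard identification conditions, we obtain its limit law in a critical window of width $\sqrt T$ for $\log K$, where an inverse Mills ratio appears, and its first-order bias just below that window.

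**Keywords:** Gaussian sum filter, pruning, tempered posterior, approximate maximum likelihood

**JEL codes:** C11, C13, C32

## 1 Introduction

Sorenson and Alspach (1971) showed that a linear model with Gaussian mixture noises can be filtered exactly by a bank of Kalman filters, one for each history of mixture labels. With $m$ labels there are $m^T$ histories, so the bank has to be cut. The simplest rule keeps the $K$ heaviest components at each date. It is used for switching systems (Tugnait (1982)) and in multi-target tracking (Vo, Vo and Phung (2014)). Zhang (2020, Remark 2) recommends it for the quasi Monte Carlo Kalman filter, although the stability and consistency theorems of that paper concern the unpruned filter.

The rule is usually justified one step at a time. It minimizes the $L^1$ truncation error (Vo, Vo and Phung (2014)), maximizes a variational bound (Saeedi et al. (2017)), and minimizes a bound on the predictive error (Duran-Martin (2026)). These results do not identify the output once most of the posterior mass has been discarded.

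For estimation, the two extremes are understood. Keeping every history gives maximum likelihood. Keeping only the best history gives the classification likelihood, which can be inconsistent (Bryant and Williamson (1978); see also Allahverdyan and Galstyan (2011)).

In this paper, we give a limit theory between these extremes. We treat stable switching linear models with nonsingular noises and two distinguishable labels, and budgets with $\log K\sim RT$. Let $h(\beta)$ be the entropy rate of the label posterior raised to the power $\beta$.

First, we identify the filter (Theorem 1). If $R=h(\beta)$ with $\beta>1$, keeping the $K$ most probable histories is asymptotically the same as keeping all of them and raising their weights to the power $\beta$. Under recursive pruning, a history survives if its smallest ratio of weight to cut-off is at least one. In the limit, this indicator is replaced by the same ratio, taken over recent dates, to the power $\beta-1$.

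Second, we identify the limit of the retained likelihood, that is, of the total weight in the bank, for $R>h(\infty)$ (Theorem 2). This gives the limit of its maximizer and a criterion for inconsistency.

Third, under the usual identification conditions, we describe the transition to maximum likelihood (Theorem 3). In the window $\log K=h(1)T+O(\sqrt T)$, pruning adds a log-probit term to the local log-likelihood. Just below the window, the bias is proportional to the entropy that the bank cannot hold. In a scale model, the proportionality constant is exactly 2 (Corollary 1).

Several ingredients are classical. Power tilting governs the most probable sequences of a memoryless source (Csiszár and Körner (1981)), and the normal approximation to their mass is due to Strassen (1962). Lemma 1 is the stability argument of Anderson and Moore (1981). Lemma 2 is a version of the decay of correlations for one-dimensional Gibbs measures (Ruelle (1968), Khanin and Kifer (1996)). Proposition 2 is an equivalence of ensembles in the sense of Lanford (1973). Our contribution is to control the recursive bank at this precision, and to derive the filter and the estimator from it.

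Section 2 describes the model. Section 3 treats the filter and Section 4 the estimator. Section 5 works out an example, and Section 6 concludes. Proofs are in Appendix A.

## 2 Linear and Non-Gaussian state space models

### 2.1 Examples

**Example 1 (Stochastic volatility).** Log volatility is a stationary Gaussian autoregression, observed with a $\log\chi^2_1$ error. Kim, Shephard and Chib (1998) replace this error by a finite Gaussian mixture.

**Example 2 (Jumps).** A stationary Gaussian autoregression is observed with a Gaussian error whose variance is large on jump dates and small otherwise.

These are the two applications in Zhang (2020). Both fall within the following framework.

### 2.2 The Model

Let $S_t$ be a Markov chain on $\mathcal S=\{1,\dots,m\}$, $m\ge2$, with transition probabilities $\alpha_{ij}$. Consider

$$X_t=F_{S_t}X_{t-1}+b_{S_t}+Q_{S_t}^{1/2}\varepsilon_t,\qquad Z_t=H_{S_t}X_t+a_{S_t}+P_{S_t}^{1/2}\eta_t. \tag{1}$$

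The vectors $(\varepsilon_t,\eta_t)$ are i.i.d. standard normal and independent of the labels. Mixture noises correspond to i.i.d. labels. The filter starts from $S_0=1$ and $X_0\sim\mathcal N(\bar X_0,\Sigma_0)$. All coefficients may depend on $\theta\in\Theta$.

**Assumption 1.**

(i) $\Theta$ is compact and convex with nonempty interior, and the coefficients are $C^3$ near $\Theta$. On $\Theta$, all $\alpha_{ij}$ are positive, the matrices $Q_i,P_i,\Sigma_0$ are positive definite, and $\|F_{i_n}\cdots F_{i_1}\|\le C_0\rho_0^n$ for fixed $C_0$ and $\rho_0<1$.

(ii) The data $(Z_t)_{t\in\mathbb Z}$ come from the stationary solution of some model (1) with these positivity and stability properties. It need not belong to the fitted family.

**Assumption 2 (at a given $\theta$).** If $S_t=1$ for all $t<0$, the Gaussian laws of $Z_0$ under $S_0=1$ and $S_0=2$ are different.

When $F$ and $H$ do not switch, this only requires that $\mathcal N(Hb_i+a_i,HQ_iH^\top+P_i)$ differ for $i=1,2$.

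### 2.3 Filtering approach

A history $s\in\mathcal S^t$ has weight
$$w_t(s)=\mathbb P_\theta(S_{1:t}=s)\,p_\theta(Z_{1:t}\mid S_{1:t}=s).$$
We write $L_t=\log w_t$ and $f_t=L_t-L_{t-1}$, and evaluate these on longer histories by taking prefixes.

Let $\mathcal N_t(s)$ be the Kalman filtering law of $X_t$ given $s$. For nonnegative weights $v$ on $\mathcal S^T$, put
$$\pi[v]=\frac{\sum_s v(s)\,\mathcal N_T(s)\otimes\delta_{s_T}}{\sum_s v(s)}.$$
The exact filter of $(X_T,S_T)$ is $\pi[w_T]$. For measures, $\|\cdot\|$ denotes total variation.

### 2.4 Algorithm

**Algorithm 1: Pruned Gaussian sum filter with budget $K=K_T$**

- Step 1: Let $B_0$ contain the empty history.
- Step 2: Extend each member of $B_{t-1}$ by each label, and compute $w_t$ with one Kalman step.
- Step 3: Let $B_t$ contain the $K$ heaviest extensions, or all of them if there are fewer. Break ties by a fixed rule. The *cut-off* $\kappa_t$ is the smallest weight in $B_t$.
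- Step 4: Repeat Steps 2–3 for $t=1,\dots,T$, and report $\pi[w_T1_{B_T}]$.

## 3 The limit of the filter

### 3.1 Tempered posteriors

**Definition 1 (Tempered posterior).** For $\beta\ge0$, let
$$\Psi_T(\beta,\theta)=\log\sum_{s\in\mathcal S^T}w_T(s)^\beta,\qquad \mu_T^\beta(s)=w_T(s)^\beta e^{-\Psi_T(\beta,\theta)}.$$
The entropy of $\mu_T^\beta$ is $\mathcal H_T=\Psi_T-\beta\Psi_T'$. Primes on $\Psi_T$ and on its limit denote derivatives in $\beta$. We often suppress $\theta$.

**Definition 2 (Regular sum).** For $\rho\in(0,1)$, put $A_t=1+\sum_{j\in\mathbb Z}\rho^{|t-j|}|Z_j|^2$. A function $V=\sum_{t=1}^TV_t$ on $\mathcal S^T$, possibly data dependent, is *regular* with constants $(C,\rho)$ if $|V_t|\le CA_t$ and
$$|V_t(s)-V_t(\tilde s)|\le C\rho^kA_t$$
whenever $s$ and $\tilde s$ agree at all dates within distance $k$ of $t$.

Assumption 1 is in force from now on. Three lemmas prepare the main results.

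**Lemma 1.** There are $C,\rho$ such that, uniformly in $\theta$, the term $f_t$ and its $\theta$-derivatives of order at most three are bounded by $CA_t$. Consider two Kalman runs with the same labels at dates $t-k,\dots,t$, whose earlier labels and starting dates may differ. These quantities then differ between the runs by at most $C\rho^kA_t$, and so do the laws $\mathcal N_t$.

Hence $L_T$ and these derivatives are regular. Put $J_t=C_1\sum_{u\in\mathbb Z}\rho^{|u-t|}A_u$, a stationary sequence with all moments finite. For $C_1$ large:

- Changing the label at date $t$ changes $L_T$ by at most $J_t$.
- Changing the first $t$ labels, or restarting the filter after date $t$, changes $L_T-L_t$ by at most $J_t$.
- If the last $n$ of those $t$ labels are left unchanged, the change in $L_T-L_t$ is at most $\rho^nJ_t$.

**Lemma 2.** Fix regularity constants. The following bounds hold simultaneously for all measures $\mu\propto e^V$ with $V$ regular.

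(a) For $u<v$, conditioning on the labels up to date $u$ changes the probability of any event on dates $v,\dots,T$ by at most $\xi(u,v)$. Here $\xi\le1$ and $\mathbb E\,\xi(u,v)\le Ce^{-c\sqrt{v-u}}$.

(b) Take two or three terms of regular sums, whose dates span a distance $n$. Their joint cumulant is bounded by a random variable that depends only on the dates and the data, and has $L^2$ norm at most $Ce^{-c\sqrt n}$. Hence all second and third joint cumulants of regular sums are bounded by one variable $Y_T$ with $\mathbb EY_T\le CT$.

Write $\tilde s\sim s$ if two histories differ at exactly one date, and set
$$U_\chi(s)=\sum_{\tilde s\sim s}\chi\big(L_T(\tilde s)-L_T(s)\big).$$

**Lemma 3.** If $\chi$ is bounded and Lipschitz, $U_\chi$ is regular. Under Assumption 2, there is a nonempty open interval $\mathcal G$ with the following property. If such a $\chi$ is nonnegative and not identically zero on $\mathcal G$, then for each $\beta>0$ there is $c>0$ with $\mathbb P(\mu_T^\beta(U_\chi)\ge cT)\to1$.

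**Proposition 1.** There is a deterministic $C^2$ function $\psi(\beta,\theta)$ such that $\Psi_T/T\to\psi$ in probability, together with all derivatives of order at most two, uniformly on compact subsets of $[0,\infty)\times\Theta$. Where Assumption 2 holds, $\psi''>0$ for all $\beta>0$.

We can now define the entropy rates
$$h(\beta,\theta)=\psi-\beta\psi',\qquad h(\infty,\theta)=\lim_{\beta\to\infty}h(\beta,\theta).$$
Under Assumption 2, $h$ is strictly decreasing in $\beta$. Each rate $R\in(h(\infty),h(1))$ thus corresponds to exactly one $\beta>1$.

### 3.2 Filter

Let $N_T(x)$ count the histories with $L_T\ge x$. Let $N_T(x;\tau)$ count those that also end in the word $\tau$, and let $\mu_T^\beta(\tau)$ be the probability of that ending.

**Proposition 2.** Let Assumption 2 hold and let $\beta>0$. Let $x_T$ be any data-dependent level with $x_T/T\to\psi'(\beta)$ in probability.

(a) $T^{-1}\log N_T(x_T)\to h(\beta)$ in probability.

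(b) For each fixed word $\tau$, locally uniformly in $y$,
$$N_T(x_T+y;\tau)/N_T(x_T)=e^{-\beta y}\mu_T^\beta(\tau)+o_p(1).$$

(c) For $0<\beta_-<\beta<\beta_+$, with probability tending to one,
$$\frac{N_T(x_T+y)}{N_T(x_T)}\le e^{\beta_-(1-y)}\quad(y\ge0),\qquad \frac{N_T(x_T-y)}{N_T(x_T)}\le e^{\beta_+(1+y)}\quad(0\le y\le T^{3/4}).$$

**Theorem 1.** Fix $\theta$ and $\beta>1$. Suppose that Assumptions 1 and 2 hold and that $(\log K)/T\to h(\beta,\theta)$.

(a) If $B_T^*$ consists of $K$ heaviest histories in $\mathcal S^T$, then
$$\mathbb E\,\big\|\pi[w_T1_{B_T^*}]-\pi[w_T^\beta]\big\|\to0.$$

(b) For Algorithm 1, put $g_t(s)=\min_{T-n\le u\le t}w_u(s)/\kappa_u$. Then
$$\lim_{n\to\infty}\limsup_{T\to\infty}\ \mathbb E\,\big\|\pi[w_T1_{B_T}]-\pi[w_T\,g_T^{\beta-1}]\big\|=0. \tag{2}$$
In the same iterated limit, the cut-offs satisfy
$$\sum_{s\in\mathcal S^T}g_T(s)^\beta\Big/\sum_{s\in\mathcal S^{T-1}}g_{T-1}(s)^\beta\to1\quad\text{in probability}. \tag{3}$$

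(c) If $K_1=o(K)$ and $\log K_1\sim\log K$, then (a) also holds with $B_T^*$ replaced by the $K_1$ heaviest members of $B_T$.

**Remark 1.** The weights in (2) are the tempered weights $w_T^\beta$ times $(g_T/w_T)^{\beta-1}$. This factor involves only recent cut-offs and likelihood increments. Equation (3) is a water-filling equation for $\kappa_T$ given the earlier cut-offs. It resembles the threshold equation in the randomized method of Fearnhead and Clifford (2003).

**Remark 2.** Suppose the labels are i.i.d. and only the intercepts switch. Then $\mu_T^\beta$ is the exact label posterior of a different model: all covariances are divided by $\beta$, and the label probabilities are proportional to $\alpha_i^\beta$. The filtered mean in (a) is therefore that of an observer who believes the noise variances are $\beta$ times smaller.

## 4 Parameter estimation

### 4.1 Likelihood-based estimator

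The *retained log-likelihood* of Algorithm 1 is
$$\ell_T(\theta)=\log\sum_{s\in B_T(\theta)}w_T(s;\theta).$$
It is the sum of the logs of the constants that renormalize the weights after each cut. It is also the variational bound of Saeedi et al. (2017). Summing the weights *before* each cut gives a different criterion, which we do not study.

Since $\ell_T$ may be discontinuous, let $\hat\theta$ be any estimator with $\ell_T(\hat\theta)\ge\sup_\Theta\ell_T-1/T$. Let $\tilde\theta$ maximize the unpruned log-likelihood $\Psi_T(1,\theta)$. Define
$$\mathcal L_R(\theta)=\inf_{\beta\ge1}\Big\{\Big(1-\frac1\beta\Big)R+\frac{\psi(\beta,\theta)}\beta\Big\},\qquad \Theta_R=\{\theta:h(\infty,\theta)<R\}.$$

**Theorem 2.** Suppose that Assumption 1 holds and $(\log K)/T\to R\in(0,\infty)$.

(a) $\mathcal L_R$ is continuous, and $\sup_\Theta(\ell_T/T-\mathcal L_R)\le o_p(1)$. Moreover, $\ell_T/T\to\mathcal L_R$ in probability, uniformly on compact subsets of $\Theta_R$.

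(b) If some maximizer of $\mathcal L_R$ lies in $\Theta_R$, the distance from $\hat\theta$ to the set of maximizers tends to zero in probability.

(c) Let $\theta_0$ be an interior point satisfying Assumption 2. Suppose $R=h(\beta,\theta_0)$ with $\beta>1$ and $\partial_\theta\psi(\beta,\theta_0)\ne0$. Then some neighborhood of $\theta_0$ contains $\hat\theta$ with probability tending to zero.

### 4.2 Asymptotic property of likelihood-based estimator

**Assumption 3.** The function $\psi(1,\cdot)$ has a unique maximizer $\theta_0$, which is interior and satisfies Assumption 2. The matrix $\mathcal I=-\partial_\theta^2\psi(1,\theta_0)$ is positive definite.

Put
$$h_0=h(1,\theta_0),\quad \sigma^2=\psi''(1,\theta_0),\quad \gamma=\partial_\theta h(1,\theta_0),\quad q_T=\frac{\log K-h_0T}{\sqrt T}.$$

**Proposition 3.** Under Assumptions 1 and 3, the vector
$$(W_T,G_T)=T^{-1/2}\big(\partial_\theta\Psi_T(1,\theta_0),\ \mathcal H_T(1,\theta_0)-h_0T\big)$$
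converges in law to a centered Gaussian vector $(W,G)$.

By Proposition 1 and a Taylor expansion, $\sqrt T(\tilde\theta-\theta_0)=\mathcal I^{-1}W_T+o_p(1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 3.** Suppose that Assumptions 1 and 3 hold.

(a) If $q_T\to+\infty$, then $\sqrt T(\hat\theta-\tilde\theta)\to0$ in probability.

(b) If $q_T\to q\in\mathbb R$, then $\sqrt T(\hat\theta-\theta_0)$ converges in law, jointly with $(W_T,G_T)$, to the unique maximizer $\hat u$ of
$$u^\top W-\tfrac12u^\top\mathcal Iu+\log\Phi\Big(\frac{q-G-\gamma^\top u}{\sigma}\Big). \tag{4}$$

(c) If $q_T\to-\infty$ and $\delta_T=h_0-(\log K)/T\to0$, then
$$\hat\theta-\theta_0=-\delta_T\,\frac{\mathcal I^{-1}\gamma}{\sigma^2+\gamma^\top\mathcal I^{-1}\gamma}+o_p(\delta_T).$$

The first-order condition for (4) is
$$\hat u=\mathcal I^{-1}W-\frac{\mathcal I^{-1}\gamma}{\sigma}\cdot\frac{\phi}{\Phi}\Big(\frac{q-G-\gamma^\top\hat u}{\sigma}\Big).$$
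Pruning thus acts like sample selection. It moves the estimate toward parameters under which the labels look more certain.

Suppose $\gamma\ne0$ and $\liminf(\log K)/T\ge h_0$. Passing to subsequences shows that $\hat\theta$ is $\sqrt T$-consistent exactly when $q_T$ is bounded below. It is first-order equivalent to $\tilde\theta$ exactly when $q_T\to\infty$.

## 5 Examples and discussions

In the following case all the conditions can be verified.

**Corollary 1.** In a stable model (1) with nonsingular noises, let $Z_t$ be scalar and let the labels be i.i.d. uniform. Let only the intercepts $a_i$ switch, and let them be distinct. Suppose the fitted covariances are $(\Sigma_0,Q,P)/\theta$ and the other coefficients are known. Let the true value $\theta_0=1$ be interior to a compact interval $\Theta\subset(0,\infty)$.

Then Assumptions 1–3 hold, $h(\infty,\theta)=0$, and $\gamma\neq0$. The estimator $\hat\theta$ is inconsistent whenever $(\log K)/T\to R\in(0,h_0)$. In the regime of Theorem 3(c),
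$$\hat\theta=1+2\delta_T+o_p(\delta_T).$$

The noise variances are thus underestimated by the fraction $2\delta_T$, whatever the dynamics and the intercepts.

## 6 Conclusion

For the models and exponential budgets considered here, pruning by weight tempers the posterior. The power is the one at which the entropy of the tempered posterior matches $\log K$. The same relation determines the retained likelihood and the bias of its maximizer.

We have not treated subexponential budgets, nonlinear dynamics, or the likelihood summed before the cut. We prove $h(\infty)=0$ only in Corollary 1. We also do not show that the recursion (3) forgets its initial condition, so (2) is expressed through the algorithm's own cut-offs.

## A Proof

Constants $c,C$ may change from line to line, and $\rho<1$ may be enlarged finitely many times.

### A.1 Proof of lemmas

#### A.1.1 Proof of Lemma 1

Let $\bar X_t$ and $\Sigma_t$ be the predicted mean and covariance along a history. Put
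$$M_t=F_{s_{t+1}}\big(I-\Sigma_tH_{s_t}^\top(H_{s_t}\Sigma_tH_{s_t}^\top+P_{s_t})^{-1}H_{s_t}\big).$$
Assumption 1 gives $cI\le\Sigma_t\le CI$, and the Riccati equation gives $\Sigma_{t+1}\ge M_t\Sigma_tM_t^\top+cI$. Hence $M_t\Sigma_tM_t^\top\le(1-c)\Sigma_{t+1}$. Products of $n$ consecutive matrices $M_t$ are therefore $O(\rho^n)$.

Two runs with the same labels at $t$ and $t+1$ satisfy
$$\Sigma_{t+1}-\tilde\Sigma_{t+1}=M_t(\Sigma_t-\tilde\Sigma_t)\tilde M_t^\top.$$
So the runs in the lemma have $\Sigma_t-\tilde\Sigma_t=O(\rho^k)$. Each $\theta$-derivative $D_t$ of $\Sigma_t$ satisfies $D_{t+1}=M_tD_tM_t^\top+E_t$, where $E_t$ is a smooth function of the derivatives of lower order. By induction on the order, these derivatives are bounded and differ between the runs by $O(\rho^k)$.

The mean $\bar X_{t+1}$ equals $M_t\bar X_t$ plus an affine function of $Z_t$. Its derivatives obey the same recursion, with further terms linear in the derivatives of lower order. Thus the prediction error at $t$, its derivatives, and the filtered mean are sums of affine functions of $Z_j$, $j\le t$. The coefficients are $O(\rho^{t-j})$, and they differ between the runs by $O(\rho^{\max(k,t-j)})$.

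Now $f_t$ is $\log\alpha_{s_{t-1}s_t}$ plus a Gaussian log density of the prediction error. The bounds follow from Cauchy–Schwarz and $\max(k,t-j)\ge(k+t-j)/2$. The bound for $\mathcal N_t$ follows because the filtered covariances are bounded below. The argument holds for any data sequence with $A_t<\infty$. ∎

#### A.1.2 Proof of Lemma 2

(a) We may assume $r=\lfloor\sqrt{v-u}\rfloor\ge2$. Cut the dates after $n_j=u+jr$, $j=0,\dots,r-1$, into blocks $I_0,\dots,I_r$. Then $I_0=[1,u]$ and $[v,T]\subset I_r$.

Attach each term $V_t$ to a nearest cut. In that term, set all labels outside the two blocks adjacent to the cut equal to 1. This changes $V$ by at most
$$\epsilon=C\sum_t\rho^{r/2+\operatorname{dist}(t,[u,v])}A_t,\qquad \mathbb E\epsilon\le Cr^2\rho^{r/2}.$$
Conditional probabilities change by a factor of at most $e^{2\epsilon}$.

Under the modified measure, the blocks form a Markov chain. The sum of the terms attached to $n_j$ differs from a function of $I_j$ plus a function of $I_{j+1}$ by at most $E_j=C\sum_t\rho^{|t-n_j|}A_t$. All rows of the corresponding transition matrix therefore dominate $e^{-2E_j}$ times a common probability vector. Let $\bar E$ be the average of the $E_j$. By Jensen's inequality we can take
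$$\xi(u,v)=\min\{1,\ C\epsilon+\exp(-re^{-2\bar E})\}.$$

Write $\zeta_i=(\varepsilon_i,\eta_i)$. Stability gives $|Z_j|^2\le C(1+\sum_{i\le j}\rho_0^{j-i}|\zeta_i|^2)$. Hence $r\bar E\le Cr+\sum_ie_i|\zeta_i|^2$, with deterministic $0\le e_i\le C$ and $\sum_ie_i\le Cr$. Chernoff's bound gives $\mathbb P(\bar E>C)\le e^{-r}$ for large $C$, which proves (a).

(b) Two successive dates are at least $n/2$ apart. Replace each term by a function of the labels within distance $n/8$ of its date. The cumulant changes by at most $C\rho^{n/8}\prod_iA_{t_i}$.

The new cumulant is a covariance between functions on the two sides of a gap $(u,v)$ with $v-u\ge n/4$. It is therefore at most $C\xi(u,v)\prod_iA_{t_i}$. Hölder's inequality gives the $L^2$ bound, and summing over the dates gives $Y_T$. ∎

#### A.1.3 Proof of Lemma 3

Changing the label at date $u$ changes $L_T$ by $\sum_{t\ge u}(f_t(\tilde s)-f_t(s))$. The $t$-th term is $O(\rho^{t-u}A_t)$. For $t\le u+k$, its dependence on labels outside $[u-k,u+k]$ is $O(\rho^{t-u+k}A_t)$. Summing and enlarging $\rho$ proves regularity.

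Let $\Delta_n(z)$ be the change in log weight when the central label of the all-ones history on $[-n,n]$ is changed to 2, for data $z$. The same estimates show that $\Delta_n\to\Delta$, with $|\Delta_n-\Delta|\le C\rho^nA_0(z)$.

Up to a constant, $\Delta_n$ is the log-likelihood ratio of two Gaussian laws on this window. The difference of its means under these laws is their symmetrized relative entropy. This is at least the corresponding quantity for the marginals of $z_0$, which has a positive limit by Assumption 2. If $z$ is extended by zeros, $A_0(z)$ has bounded mean under both laws. So for large $n$, $\Delta$ is nonconstant on sequences supported in $[-n,n]$. It is continuous there, and its range contains an open interval $\mathcal G$.

Choose a finitely supported $z^*$ with $\chi(\Delta(z^*))>0$. Let $\mathcal E_u$ be the event that $|Z_{u+j}-z_j^*|\le\delta$ for $|j|\le n$ and $\sum_{|j|>n}\rho^{|j|}|Z_{u+j}|^2\le1$. For large $n$ and every $\delta>0$, it has positive probability. Indeed, the window has a positive conditional density given all other observations.

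Take $n$ large and then $\delta$ small. On $\mathcal E_u$, date $u$ contributes at least $c$ to $U_\chi(s)$ whenever $s$ equals 1 on $[u-n,u+n]\subset[1,T]$. Such histories have $\mu_T^\beta$-probability at least
$$m^{-(2n+1)}\exp\Big(-\beta\sum_{|j-u|\le n}J_j\Big).$$
Sum over $u$ and apply the ergodic theorem. ∎

### A.2 Proof of propositions

The chain $(X_t,S_t)$ has a positive continuous transition density, and an iterate satisfies a geometric drift condition for $1+|x|^2$. It is therefore geometrically ergodic (Meyn and Tweedie (1993), Chapters 15–16). In particular, $(Z_t)$ is strongly mixing at a geometric rate.

#### A.2.1 Proof of Proposition 1

Restart the filter after every $n$ dates. This changes $\Psi_T$ by at most $\beta\sum_{jn\le T}J_{jn}$, and turns it into a sum of stationary ergodic block terms and one remainder. Hence
$$\limsup_T\mathbb E\,|\Psi_T/T-\mathbb E\Psi_n/n|\le C\beta/n.$$
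So $\Psi_T/T$ converges pointwise, in $L^1$, to a constant $\psi$.

The derivatives of $\Psi_T$ of orders one to three are sums of means and joint cumulants of regular sums. By Lemmas 1 and 2, the $C^3$ norm of $\Psi_T/T$ on $[0,\bar\beta]\times\Theta$ has bounded expectation. By Arzelà–Ascoli, $\Psi_T/T$ is tight in $C^2$. Its only possible limit is $\psi$, which proves the first claim.

For the second, choose an odd, Lipschitz, compactly supported $\omega$ such that $y\omega(y)$ is nonnegative and not identically zero on $\mathcal G$. Put $\chi(y)=-e^{\beta y/2}\omega(y)$ and $\mu=\mu_T^\beta$. The quantity
$$\mu(s)\chi\big(L_T(\tilde s)-L_T(s)\big)=-\sqrt{\mu(s)\mu(\tilde s)}\,\omega\big(L_T(\tilde s)-L_T(s)\big)$$
is antisymmetric in $(s,\tilde s)$. Hence $\mu(U_\chi)=0$ and
$$\operatorname{Cov}_\mu(L_T,U_\chi)=\tfrac12\mu(U_{\chi_1}),\qquad \chi_1(y)=e^{\beta y/2}y\omega(y).$$
By Lemma 3, this is at least $cT$ with probability tending to one. Cauchy–Schwarz gives $\Psi_T''=\operatorname{Var}_\mu(L_T)\ge c^2T^2/Y_T$, so $\psi''>0$. ∎

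#### A.2.2 Proof of Proposition 2

Write $N=N_T$ and $\mu=\mu_T^\beta$. Call $x_T$ *admissible* if $x_T/T\to\psi'(\beta)$ in probability. Fix a word $\tau$ of length $k\ge0$.

**Step 1: exponential order.** Clearly $N(x)\le e^{\Psi_T(\beta)-\beta x}$.

For $\beta_1>\beta$, Chebyshev's inequality under $\mu_T^{\beta_1}$ gives at least $e^{Th(\beta_1)-o_p(T)}$ histories with $L_T=T\psi'(\beta_1)+o_p(T)$. This level exceeds $x_T$ by a positive multiple of $T$. Overwriting the last $k$ labels by $\tau$ changes $L_T$ by $O_p(1)$ and is at most $m^k$-to-one. Letting $\beta_1\downarrow\beta$ gives
$$\log N(x_T;\tau)=Th(\beta)+o_p(T).$$
This includes (a).

**Step 2: averages.** Let $\nu_x$ be uniform on the histories counted by $N(x;\tau)$. By Step 1,
$$\mathrm{KL}(\nu_{x_T}\|\mu)\le\Psi_T(\beta)-\beta x_T-\log N(x_T;\tau)=o_p(T).$$
Let $U$ be regular. Lemma 2, applied to $\beta L_T+\lambda U$ with $|\lambda|\le1$, gives $\log\mu(e^{\lambda(U-\mu(U))})\le\lambda^2Y_T/2$. For $0<\lambda\le1$, the entropy inequality then yields
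$$|\nu_{x_T}(U)-\mu(U)|\le\mathrm{KL}(\nu_{x_T}\|\mu)/\lambda+\lambda Y_T/2.$$
Since $\lambda$ is arbitrary,
$$\nu_{x_T}(U)=\mu(U)+o_p(T). \tag{5}$$

**Step 3: ratios.** Take a nonzero Lipschitz $\chi\ge0$ supported in $[y,y+\epsilon]\subset\mathcal G$. Let $U$ and $D$ be the sums $U_\chi$ and $U_{\chi(-\cdot)}$, restricted to changes at dates up to $T-k$. Counting pairs $s\sim\tilde s$ from both ends gives
$$N(x+y+\epsilon;\tau)\,\nu_{x+y+\epsilon}(D)\le N(x;\tau)\,\nu_x(U)\le N(x+y;\tau)\,\nu_{x+y}(D).$$
The same count, weighted by $\mu$, gives
$$e^{-\beta(y+\epsilon)}\mu(D)\le\mu(U)\le e^{-\beta y}\mu(D).$$
By Lemma 3, $\mu(U)\ge cT$ with probability tending to one. Apply (5) and let $\epsilon\downarrow0$. For each $y\in\mathcal G$ and every admissible $x_T$, we obtain
$$N(x_T+y;\tau)/N(x_T;\tau)\to e^{-\beta y}\quad\text{in probability}. \tag{6}$$

The values $y$ for which (6) holds for all admissible levels form an additive group. This group contains an interval, so it is $\mathbb R$. By monotonicity, (6) holds locally uniformly in $y$.

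**Step 4: the final word.** Take $n>k$ and split the last $2n$ labels into words $\tau_1,\tau_2$ of length $n$. These words determine $L_T-L_{T-n}$ up to $\epsilon_n=\rho^nJ_{T-n}$.

Replacing $\tau_2$ by $\tilde\tau_2$ is thus a bijection that shifts $L_T$ by a common $O_p(1)$ amount $y$, up to an error $2\epsilon_n$. By (6),
$$\frac{N(x_T;\tau_1\tilde\tau_2)}{N(x_T;\tau_1\tau_2)}=e^{\beta y+O(\epsilon_n)+o_p(1)},\qquad\text{while}\qquad\frac{\mu(\tau_1\tilde\tau_2)}{\mu(\tau_1\tau_2)}=e^{\beta y+O(\epsilon_n)}.$$
So the conditional laws of $\tau_2$ given $\tau_1$, under counting and under $\mu$, agree up to a factor $e^{O(\epsilon_n)+o_p(1)}$.

By Lemma 2(a), $\mu(\tau\mid\tau_1)$ is within $\xi(T-n,T-k+1)$ of $\mu(\tau)$ for every $\tau_1$. Letting $T\to\infty$ and then $n\to\infty$ gives $N(x_T;\tau)/N(x_T)=\mu(\tau)+o_p(1)$. With (6), this proves (b).

**Step 5: tails.** Let $\epsilon_T\to0$ be deterministic. Applying (6) at a worst-case level shows that $N(x+1)/N(x)\to e^{-\beta}$ in probability, uniformly over $|x-T\psi'(\beta)|\le2\epsilon_TT$.

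Choose $\epsilon_T\ge T^{-1/8}$ tending to zero so slowly that both $x_T-T\psi'(\beta)$ and $\Psi_T(\beta)-\beta x_T-\log N(x_T)$ are $o_p(\epsilon_TT)$. Iterating the ratio gives (c) for $y\le\epsilon_TT$. For larger $y$, the first bound follows from $N(x)\le e^{\Psi_T(\beta)-\beta x}$. ∎

#### A.2.3 Proof of Proposition 3

Since $\Psi_T(0)=T\log m$,
$$\partial_\theta\Psi_T(1)=\sum_t\mu_T^1(\partial_\theta f_t),\qquad \mathcal H_T(1)=\sum_t\Big(\log m+\int_0^1\big(\mu_T^\beta(f_t)-\mu_T^1(f_t)\big)d\beta\Big).$$
Let $y_{t,T}$ be the vector of $t$-th summands. Let $y_t^{(n)}$ be the same vector computed from $Z_{t-n},\dots,Z_{t+n}$ alone. We claim that
$$\|y_{t,T}-y_t^{(n)}\|_{L^2}\le Ce^{-c\sqrt n}\qquad(n<t\le T-n). \tag{7}$$

Restart the filter at both ends of the window, which makes the three segments independent. Interpolate linearly between the original and restarted log weights. The derivative of the average of $f_t$ is $\beta\sum_u\operatorname{Cov}(f_t,\tilde f_u-f_u)$, where $\tilde f_u$ is the restarted term. For $|u-t|\ge n/2$, use Lemma 2(b). For $|u-t|<n/2$, Lemma 1 gives $|\tilde f_u-f_u|\le C\rho^{n/2}A_u$, which also allows us to replace $f_t$ by $\tilde f_t$. The same argument applies to $\partial_\theta f_t$, and (7) follows.

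By (7), $y_t^{(n)}$ converges in $L^2$, at the same rate, to a stationary sequence $y_t$ with $|y_t|\le CA_t$. Moreover, $\sum_t(y_{t,T}-y_t)$ is bounded in $L^2$. Proposition 1 identifies $\mathbb Ey_t$ as $(0,h_0)$.

We now use the following case of Ibragimov and Linnik (1971, Theorem 18.6.2). Consider a stationary function of a geometrically strongly mixing sequence, with a finite third moment and summable $L^2$ errors of approximation by finite windows. Its centered partial sums, divided by $\sqrt T$, have a possibly degenerate normal limit. Applying this to linear combinations of $y_t$ completes the proof. ∎

### A.3 Proof of theorems

We use one observation repeatedly. If the prefix of $s$ is discarded at date $t$, then $K$ histories of length $t$ are at least as heavy. Appending the remaining labels of $s$ to each of them gives
$$N_T\big(L_T(s)-J_t;\ s_{t+1:T}\big)\ge K. \tag{8}$$

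#### A.3.1 Proof of Theorem 1

Let $x_T^*$ be the $K$-th largest value of $L_T$. Proposition 2(a), applied at powers on either side of $\beta$, shows that $x_T^*/T\to\psi'(\beta)$. Since $N_T(x_T^*+\epsilon)<K\le N_T(x_T^*)$ for every $\epsilon>0$, (6) gives $N_T(x_T^*)/K\to1$.

Use Proposition 2(b), and control the tail by Proposition 2(c) with $\beta_->1$. For $j\in\{0,1\}$ and any $d=O_p(1)$, we get
$$\frac1K\sum_{\substack{s\text{ ends in }\tau\\ L_T(s)\ge x_T^*+d}}e^{j(L_T(s)-x_T^*)}=\frac{\beta}{\beta-j}\,e^{-(\beta-j)d}\,\mu_T^\beta(\tau)+o_p(1). \tag{9}$$
The same holds with strict inequality in the sum.

Take $j=1$ and $d=0$. The laws of the last $k$ labels under $w_T1_{B_T^*}$ and $w_T^\beta$ then differ by $o_p(1)$. By Lemma 1, the two filters differ by at most $C\rho^kA_T+o_p(1)$. Letting $k\to\infty$ proves (a).

**Step 1: heavy histories are not discarded early.** Fix $y\ge0$ and $\epsilon>0$. We show that there is $n$ such that, for all large $T$, with probability at least $1-\epsilon$,
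$$L_T(s)\ge x_T^*-y\quad\Longrightarrow\quad s_{1:T-n}\in B_{T-n}. \tag{10}$$

Put $\Lambda=3\mathbb EJ_0$. Consider the event that, for all $k\ge n$, we have $J_{T-k}\le\sqrt k$ and at least $k/2$ dates $u\in(T-k,T]$ have $J_u\le\Lambda$. Its probability does not depend on $T$. By Borel–Cantelli and the ergodic theorem, it tends to one as $n\to\infty$.

On this event, suppose that $L_T(s)\ge x_T^*-y$ and that $s$ is discarded at date $T-k$, with $k\ge n$. Take the $K$ histories in (8), and change any $j=\lceil\sqrt k\rceil$ of their last $k$ labels at dates where $J_u\le\Lambda$. The resulting histories are distinct, so
$$N_T\big(x_T^*-y-\sqrt k-\Lambda j\big)\ge K\binom{\lceil k/2\rceil}{j}\ge K(\sqrt k/3)^{\sqrt k}.$$
With probability tending to one, Proposition 2(c) bounds the left side by $Ke^{C(1+y+\sqrt k)}$ for all $k\le T$. This is a contradiction when $n$ is large.

**Step 2: the heaviest histories survive.** If $s$ is discarded at date $t$, (8) implies $L_T(s)\le x_T^*+J_t$. Combine this for $t>T-n$ with (10) for $y=0$. We obtain $y_0$ such that, for large $T$, with probability at least $1-2\epsilon$,
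$$\{s:L_T(s)\ge x_T^*+y_0\}\subset B_T. \tag{11}$$
For the given model, data law and $\beta$, the constant $y_0$ depends only on $\epsilon$, and not on the sequence $K$.

The set in (11) has $Ke^{-\beta y_0}(1+o_p(1))$ members. So with probability tending to one, the $K_1$ heaviest members of $B_T$ are $K_1$ heaviest histories overall. Part (c) follows from (a).

**Step 3: the cut-offs are near $x_T^*$.** For fixed $l$, put $E=\sum_{T-l<t\le T}\max|f_t|=O_p(1)$. Then
$$N_T(x+E)\le m^lN_{T-l}(x)\le N_T(x-E).$$
By (6), this implies $x_{T-l}^*=x_T^*+O_p(1)$, where both levels are defined with the same $K$.

Choose $l$ with $m^le^{-\beta y_0}>2$, and apply (11) at horizon $T-l$. With probability at least $1-3\epsilon$, the bank $B_{T-l}$ has at least $Km^{-l}$ members above $x_{T-l}^*$.

If $B_t$ has $N$ members at or above a level $x$, then $B_{t+1}$ has at least $\min(K,mN)$ members at or above $x-\max|f_{t+1}|$. Hence $\log\kappa_T\ge x_{T-l}^*-E$. Also $\log\kappa_T\le x_T^*$. The same argument applies at neighboring horizons, so for fixed $n$,
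$$\log\kappa_t=x_T^*+O_p(1)\qquad(T-n\le t\le T). \tag{12}$$

**Step 4: the limit.** By (12), choose $y$ such that $\log\kappa_T\ge x_T^*-y$ with probability at least $1-\epsilon$. Take any $n$ large enough for (10). On the intersection of these events,
$$\{g_T>1\}\subset B_T\subset\{g_T\ge1\}.$$
The second inclusion is immediate. For the first, $g_T(s)>1$ implies $L_T(s)>x_T^*-y$. So $s$ survives until $T-n$ by (10), and it then exceeds every cut-off.

Write $\log g_T=L_T-x_T^*-d$, where
$$d(s)=\max_{T-n\le t\le T}\Big(\log\kappa_t-x_T^*+\sum_{t<u\le T}f_u(s)\Big).$$
By (12), $\max|d|=O_p(1)$. By Lemma 1, the last $k$ labels determine $d$ up to $O_p(\rho^{k-n})$.

Apply (9) with $j=1$ to each word of length $k$. As $T\to\infty$ and then $k\to\infty$, the filter of the bank approaches the filter with weights
$$\mu_T^\beta\, e^{-(\beta-1)d}\ \propto\ w_T\,g_T^{\beta-1}.$$
The normalizing sums are bounded away from zero in probability. Since $\epsilon$ is arbitrary, (2) follows.

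Finally, $B_T$ and $B_{T-1}\times\{1\}$ both have $K$ elements, and the second set is described in the same way by $g_{T-1}$. Counting them by (9) with $j=0$ shows that
$$e^{\beta x_T^*-\Psi_T(\beta)}\sum_{s\in\mathcal S^t}g_t(s)^\beta\to1\qquad(t=T-1,T)$$
in the iterated limit. This proves (3). ∎

#### A.3.2 Proof of Theorem 2

We first derive two finite-sample bounds. For $\beta\ge1$, Hölder's inequality gives
$$\ell_T\le(1-1/\beta)\log K+\Psi_T(\beta)/\beta. \tag{13}$$

Put $J^*=\max_{t\le T}J_t=o_p(T^{1/4})$. By (8), a discarded history has $Ke^{-\beta J^*}\mu_T^\beta(s)\le1$. Therefore
$$-\log\mu_T^\beta(s)<\log K-\beta J^*\quad\Longrightarrow\quad s\in B_T. \tag{14}$$

Restrict $\beta$ to a bounded range, so that $\Psi_T''\le Y_T$ for all $\theta$. The set $\{|L_T-\Psi_T'(\beta)|\le2\sqrt{Y_T}\}$ has $\mu_T^\beta$-mass at least $3/4$. By (14), it lies in $B_T$ whenever
$$\mathcal H_T(\beta)+\beta(2\sqrt{Y_T}+J^*)<\log K. \tag{15}$$
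Summing $w_T=\mu_T^\beta e^{\Psi_T(\beta)-(\beta-1)L_T}$ over this set shows that (15) implies
$$\ell_T\ge\Psi_T(\beta)-(\beta-1)\Psi_T'(\beta)-2(\beta-1)\sqrt{Y_T}-1. \tag{16}$$

(a) The ratio $\psi(\beta)/\beta$ is within $(\log m)/\beta$ of its limit as $\beta\to\infty$. So the infimum over $1\le\beta\le\bar\beta$ converges to $\mathcal L_R$ uniformly in $\theta$ as $\bar\beta\to\infty$. This gives continuity and, with (13) and Proposition 1, the upper bound.

Fix a compact subset of $\Theta_R$ and a small $\epsilon>0$. Let $\beta$ be the smallest number in $[1,\infty)$ with $h(\beta,\theta)\le R-\epsilon$. By compactness, it is bounded on the subset.

The expression defining $\mathcal L_{R-\epsilon}$ has derivative $(R-\epsilon-h(\beta))/\beta^2$. It is therefore minimized at this $\beta$, where it equals $\psi(\beta)-(\beta-1)\psi'(\beta)$. Condition (15) holds throughout the subset with probability tending to one. Then (16) gives, uniformly,
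$$\ell_T/T\ge\mathcal L_{R-\epsilon}-o_p(1)\ge\mathcal L_R-\epsilon-o_p(1).$$

(b) By (a), $\mathcal L_R(\hat\theta)\ge\max\mathcal L_R-o_p(1)$. The claim follows by continuity and compactness.

(c) Since $\partial_\beta h=-\beta\psi''<0$ at $\theta_0$, the minimizing power is a $C^1$ function of $\theta$ near $\theta_0$. Thus $\mathcal L_R$ has gradient $\partial_\theta\psi(\beta,\theta_0)/\beta\ne0$ at $\theta_0$. Some nearby $\theta_1\in\Theta_R$ therefore has $\mathcal L_R(\theta_1)$ strictly above the supremum of $\mathcal L_R$ on a neighborhood of $\theta_0$. Now apply (a). ∎

#### A.3.3 Proof of Theorem 3

Write $\ell_T(\theta)=\Psi_T(1,\theta)+\log M(\theta)$, where $M=\mu_T^1(B_T)\le1$. Put
$$y(\theta)=\frac{\log K-\mathcal H_T(1,\theta)}{\sigma\sqrt T},\qquad y_-=\max(-y,0).$$
By Proposition 1, $\Psi_T''=\sigma^2T(1+o_p(1))$ uniformly on shrinking neighborhoods of $(1,\theta_0)$. Steps 1 and 2 are uniform over $\theta$ in any shrinking neighborhood of $\theta_0$.

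**Step 1: normal approximation.** Let $\iota(s)=-\log\mu_T^1(s)$. By (14) and $|B_T|\le K$,
$$\mu_T^1(\iota<\log K-J^*)\le M\le\mu_T^1(\iota\le\log K+T^{1/4})+e^{-T^{1/4}}.$$
Under $\mu_T^1$, the cumulant generating function of $(\iota-\mathcal H_T(1))/(\sigma\sqrt T)$ is
$$\Psi_T\Big(1-\frac{\lambda}{\sigma\sqrt T}\Big)-\Psi_T(1)+\frac{\lambda\Psi_T'(1)}{\sigma\sqrt T}=\frac{\lambda^2}2+o_p(1),$$
uniformly for $|\lambda|\le1$. By the continuity theorem for moment generating functions, the distribution function converges uniformly to $\Phi$. Hence
$$M(\theta)=\Phi(y(\theta))+o_p(1). \tag{17}$$

**Step 2: moderate deviations.** Let $r_T\to\infty$ with $r_T=o(\sqrt T)$. We claim that, where $|y(\theta)|\le Cr_T$,
$$\log M(\theta)=-\tfrac12y_-(\theta)^2+o_p(r_T^2). \tag{18}$$
By (13) and a Taylor expansion,
$$\beta\log M\le(\beta-1)\sigma\sqrt T\,y+\tfrac12(\beta-1)^2\sigma^2T(1+o_p(1)).$$
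Taking $\beta=1+y_-/(\sigma\sqrt T)$ gives the upper bound.

For the lower bound, take $\beta=1+(y_-+\epsilon r_T)/(\sigma\sqrt T)$. Since $\partial_\beta\mathcal H_T=-\beta\Psi_T''$, we have $\mathcal H_T(\beta)\le\log K-\epsilon\sigma r_T\sqrt T/2$ with probability tending to one. So (15) holds, and (16) gives
$$\log M\ge-\tfrac12(y_-+\epsilon r_T)^2(1+o_p(1))-O_p(r_T).$$
Letting $\epsilon\downarrow0$ proves (18).

**Step 3: localization.** Put $r_T=1$ in cases (a) and (b), and $r_T=-q_T$ in case (c). By Proposition 3, (17) and (18), $\log M(\theta_0)=O_p(r_T^2)$. Since $M\le1$,
$$\Psi_T(1,\hat\theta)\ge\ell_T(\hat\theta)\ge\Psi_T(1,\theta_0)-O_p(r_T^2).$$
As $r_T^2=o(T)$, Proposition 1 and Assumption 3 give $\hat\theta\to\theta_0$ in probability. A quadratic expansion of $\Psi_T(1,\cdot)$ then gives $\hat\theta-\theta_0=O_p(r_T/\sqrt T)$.

**Step 4: the local criterion.** Let $\theta=\theta_0+r_Tu/\sqrt T$. Uniformly for bounded $u$,
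$$\Psi_T(1,\theta)-\Psi_T(1,\theta_0)=r_Tu^\top W_T-\tfrac12r_T^2u^\top\mathcal Iu+o_p(r_T^2),$$
$$\sigma y(\theta)=q_T-G_T-r_T\gamma^\top u+o_p(r_T).$$

In case (a), (17) gives $\log M=o_p(1)$. Thus $\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}W_T+o_p(1)$, as for $\tilde\theta$.

In case (b), $\ell_T(\theta)-\Psi_T(1,\theta_0)$ equals (4), with $(W_T,G_T)$ in place of $(W,G)$, up to a locally uniform $o_p(1)$. Because $\log\Phi$ is concave, (4) is strongly concave. Its maximizer is therefore unique and continuous in $(W,G)$. Step 3 and Proposition 3 give the claim.

In case (c), (18) gives, locally uniformly in probability,
$$r_T^{-2}\big(\ell_T(\theta)-\Psi_T(1,\theta_0)\big)\to-\tfrac12u^\top\mathcal Iu-\frac{\max(1+\gamma^\top u,0)^2}{2\sigma^2}.$$
The unique maximizer is $-\mathcal I^{-1}\gamma/(\sigma^2+\gamma^\top\mathcal I^{-1}\gamma)$. Since $r_T/\sqrt T=\delta_T$, this proves (c). ∎

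### A.4 Proof of Corollary 1

Assumptions 1 and 2 are immediate.

**Identification.** The true law of $Z_{1:T}$ and the fitted law at $\theta=1$ differ only through the law of $(X_1,S_1)$. Their relative entropy is thus bounded in $T$. Hence $\psi(1,1)-\psi(1,\theta)$ is the relative entropy rate of the data with respect to model $\theta$.

Under model $\theta$, $\sum_tZ_t^2$ is a quadratic polynomial in $O(T)$ independent sub-Gaussian variables. Its quadratic part has bounded operator norm, and its linear part has norm $O(\sqrt T)$. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), its centered cumulant generating function is at most $C\lambda^2T$ for $|\lambda|\le c$.

Its mean differs from its true mean by at least $c|\theta-1|T-C$. The entropy inequality gives $\psi(1,1)-\psi(1,\theta)\ge c(\theta-1)^2$, which proves Assumption 3.

**The constants.** Given $s$, the vector $Z=Z_{1:T}$ has mean $v_s$ and covariance $\Gamma/\theta$. The matrix $\Gamma$ does not depend on $s$, and its eigenvalues lie in $[c,C]$. The vector $v_s$ is $(a_{s_t})_t$ plus a fixed vector. Consequently, for a constant $c_0$ and a function $\Lambda$ with $\Lambda''>0$,
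$$\psi(\beta,\theta)=\beta\big(c_0+\tfrac12\log\theta\big)+\Lambda(\beta\theta).$$

The derivative $\partial_\theta\psi(\beta,1)=\beta(\tfrac12+\Lambda'(\beta))$ vanishes at $\beta=1$, so it is positive for $\beta>1$. Also $\sigma^2=\Lambda''(1)$, $\mathcal I=\tfrac12-\sigma^2$ and $\gamma=-\sigma^2$. Therefore
$$-\frac{\gamma/\mathcal I}{\sigma^2+\gamma^2/\mathcal I}=\frac1{\mathcal I+\sigma^2}=2.$$

**Zero limiting entropy.** Since $h(\beta,\theta)=h(\beta\theta,1)$, take $\theta=1$. The Laplacian of $\Psi_T$ in the data is
$$\beta^2\mu_T^\beta\big(|\Gamma^{-1}(v_s-\mu_T^\beta(v_s))|^2\big)-\beta\operatorname{tr}\Gamma^{-1}.$$
Gaussian integration by parts in $\eta_1,\dots,\eta_T$, together with $|\nabla_Z\Psi_T|\le C\beta(|Z|+\sqrt T)$, bounds its expectation by $C\beta T$. Hence
$$\mathbb E\sum_t\operatorname{Var}_{\mu_T^\beta}(a_{s_t})\le CT/\beta.$$

Because the $a_i$ are distinct, the entropy of $s_t$ is at most $C\operatorname{Var}(a_{s_t})^{1/2}$. Subadditivity of entropy and Jensen's inequality give $h(\beta,1)\le C\beta^{-1/2}$, so $h(\infty,\theta)=0$. Every $R\in(0,h_0)$ is therefore $h(\beta,1)$ for some $\beta>1$. Theorems 2(c) and 3(c) complete the proof. ∎
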